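# How small can the validation set be for functional SVM?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projection approach to functional Support Vector Machines (SVM) uses a validation set to choose a dimension, a kernel and a regularization parameter $C$, the last one in a whole interval. Its known proof of consistency reserves almost all of the $n$ observations for validation. We determine how many are needed. For bounded predictors, Gaussian kernels with finitely many widths and a penalty that grows exponentially with the dimension, the method is universally consistent if and only if the size $m$ of the validation set satisfies $m/\log n\to\infty$. Sufficiency follows from an anti-concentration inequality for SVM decision functions that requires no density or margin condition. Necessity is shown by a four-dimensional distribution on which tuning $C$ alone overfits a validation set of logarithmic size.

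## Introduction

Villa and Rossi [15] review two consistent ways of classifying curves with SVM. The first one, introduced in [13] after the work of [2] on nearest neighbors, projects the curves on a Hilbert basis. The SVM is trained on $l$ observations and its parameters are chosen on the other $m=n-l$. The parameter $C$ ranges over an interval, which can be explored by path following [7].

The proof in [13] treats the classifiers along the path as arbitrary linear classifiers in dimension $l$. It therefore requires
$$\frac{l\log m}{m}\to0, \tag{1}$$
so that only a vanishing fraction of the data is used for training. In Theorem 1 of [15] this limit is printed as $+\infty$, presumably by mistake. Read literally, that version allows $m$ to grow arbitrarily slowly. We ask where the true condition lies.

Existing tools do not settle this. The oracle inequalities of [9, 5] for continuous parameters rely on entropy bounds, which are obtained in [5] from Lipschitz properties and a squared loss. For the misclassification loss, two very close decision functions can have different signs on a large set. Counting the pieces of the path is not enough either: there can be exponentially many [6], and the general pseudo-dimension bounds for parameter tuning grow with the number of trained coefficients [12]. Smoothed analysis gives a polynomial count for the Lasso [10], but it assumes a Gaussian perturbation of the data.

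This article shows that, for Gaussian kernels and exponentially growing penalties, the exact condition is $m/\log n\to\infty$. Thus (1) can be weakened to allow equal splits, or even $m=\lceil\log n\log\log n\rceil$, but not $m=O(\log n)$. The counterexample does not depend on the penalty, and it disproves the statement printed in [15].

Section 1 recalls the properties of SVM that we use and section 2 states the results. Section 3 proves the upper bound. Section 4 builds the counterexample and completes the proof.

## 1 SVM classifiers

### 1.1 Definition

The Gaussian kernel $K^d_\gamma(z,z')=e^{-\gamma|z-z'|^2}$ on $\mathbb R^d$ has the feature map
$$\psi(z)=e^{-\gamma|z|^2}\Big(\sqrt{(2\gamma)^{|\alpha|}/\alpha!}\;z^\alpha\Big)_{\alpha\in\mathbb N^d}\in\mathcal F=\ell^2(\mathbb N^d). \tag{2}$$
It satisfies $\|\psi(z)\|=1$ and $\|\psi(z)-\psi(z')\|\le\sqrt{2\gamma}\,|z-z'|$. We identify $f=(w,b)\in\mathcal F\times\mathbb R$ with the function $\langle w,\psi(\cdot)\rangle+b$.

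Given a training set $(z_i,y_i)_{i\le l}$ with $y_i=\pm1$, an *SVM solution* is any minimizer of
$$J_C(f)=\|w\|^2+C\sum_{i=1}^l\big(1-y_if(z_i)\big)_+ .$$
Its classifier is $\operatorname{Sign}f$, with $\operatorname{Sign}0=1$. Our results hold for every choice among the optimal offsets $b$. We write $\mathcal R(f)=\mathbb E(1-Yf(Z))_+$ and denote by $\hat{\mathcal R}(f)$ its value on the training set.

### 1.2 Basic properties

If $C=0$ or if only one label occurs, then $w=0$ and the classifier is constant. Otherwise the following standard facts hold, for any feature map of norm at most $1$.

**(P1)** The vector $w$ is unique. The pair $f$ is a solution if and only if $2w=C\sum_ia_iy_i\psi(z_i)$ and $\sum_ia_iy_i=0$ for some $a_i\in[0,1]$ with $a_i=1$ when $y_if(z_i)<1$ and $a_i=0$ when $y_if(z_i)>1$. In particular $\|w\|\le Cl/2$.

**(P2)** Let $l_+$ be the number of positive labels and $b_i=y_i-\langle w,\psi(z_i)\rangle$. The slope of $J_C$ in $b$ is $C(\#\{i:b_i<b\}-l_+)$. So the optimal offsets form the interval between the $l_+$th and $(l_++1)$th smallest $b_i$. Hence $|b|\le1+\|w\|$, and the endpoints move by at most $\epsilon$ if every $b_i$ does.

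**(P3)** Suppose $J$ and $J'$ are each the sum of $\|w\|^2$ and a convex function, with minimizers $f$ and $f'$. By strong convexity,
$$2\|w-w'\|^2\le(J-J')(f')-(J-J')(f).$$

**(P4)** For i.i.d. data and fixed $B$, $\sup_{\|w\|,|b|\le B}|\hat{\mathcal R}(f)-\mathcal R(f)|=O_P(l^{-1/2})$, by symmetrization and contraction [1].

## 2 Validating SVM on functional data

### 2.1 Projection approach

Let $\mathcal H$ be a Hilbert space with basis $(e_j)_{j\ge1}$, and let $\mathcal P_dx=(\langle x,e_j\rangle)_{j\le d}$. The data $(x_i,y_i)_{i\le n}$ are i.i.d. copies of $(X,Y)\in\mathcal H\times\{-1,1\}$. We write $L\phi$ for the misclassification probability of $\phi$ given the data, and $L^*$ for the Bayes error. A rule $\phi_n$ is *universally consistent* if $\mathbb EL\phi_n\to L^*$ whenever $X$ is bounded.

Throughout, $\Gamma\subset(0,\infty)$ is a fixed nonempty finite set, $C_d>1$ and $\lambda_d\ge0$. With Gaussian kernels, the procedure of [13, 15] is the following.

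**Algorithm 1**

1. For every $d\ge1$, $\gamma\in\Gamma$ and $C\in[0,C_d]$, train an SVM with kernel $K_\gamma^d$ on $(\mathcal P_dx_i,y_i)_{i\le l}$.
2. Compute the error rate $\hat L\phi$ of each resulting classifier on the other $m=n-l$ observations.
3. Return a classifier $\phi_n$ that minimizes $\hat L\phi+\lambda_d/\sqrt m$.

### 2.2 The exact condition on the split

**Theorem 1.** *Suppose that:*

**Assumption on the penalty:** *for some $a>0$, $\lambda_d\ge(e^dC_d)^a$ for all large $d$;*

**Assumption on the split:** *$l\to\infty$ and $m\to\infty$.*

*Then Algorithm 1 is universally consistent if and only if $m/\log n\to\infty$.*

These penalties satisfy the condition $\sum_de^{-2\lambda_d^2}<\infty$ of [13, 15]. The two directions follow from more general statements.

**Theorem 2 (Uniform validation of the path).** *Suppose that $X$ is bounded and $m/\log n\to\infty$. Then, for every $A\ge1$,*
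$$\sup_\phi|\hat L\phi-L\phi|\to0\quad\text{in probability},$$
*where $\phi$ ranges over all SVM classifiers with $d\le A\log n$, $\gamma\in\Gamma$ and $0\le C\le n^A$.*

**Theorem 3 (Overfitting with one parameter).** *Let $\gamma_0\in\Gamma$, and suppose that $m\to\infty$ and $\liminf m/\log n<\infty$. There are $\tau>0$ and a distribution, with $X$ bounded in $\operatorname{span}(e_1,\dots,e_4)$, such that*
$$\limsup_n\ \mathbb P(L\phi_n\ge L^*+\tau)=1$$
*for every rule that satisfies the following.*

**Assumption on the search:** *$\phi_n$ minimizes $\hat L\phi+\lambda_d/\sqrt m$ over a set of triples $(d,\gamma,C)$ with $\gamma\in\Gamma$ and $0\le C\le n^A$. This set contains $\{d_0\}\times\{\gamma_0\}\times(0,1]$. The numbers $A$, $d_0\ge4$ and $\lambda_d\ge0$ are arbitrary but do not depend on $n$.*

**Remark 1.** Take $C_d=2$, $m=\lceil\log n\rceil$ and any penalty allowed in [15]. All the printed hypotheses of Theorem 1 of [15] hold, but by Theorem 3 its conclusion fails. The theorem of [13], which assumes (1), is not affected.

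**Remark 2.** The proof of Theorem 1 also gives the threshold $m/\log n\to\infty$ for the ordinary Gaussian SVM in any fixed dimension $d\ge4$, with $C\in[0,1]$ chosen by hold-out. If only a bounded number of values of $C$ is tried, Hoeffding's inequality controls the validation error as soon as $m\to\infty$. The logarithm is thus the cost of searching the whole interval.

**Remark 3.** We do not determine the threshold in fixed dimension $d\le3$, nor whether sufficiency extends to slowly growing penalties.

## 3 More than logarithmically many points suffice

Polynomially many decision functions approximate the whole path to any polynomial precision $\eta$. To pass from functions to signs, we must control the sets $\{|f|\le\eta\}$, with a failure probability small enough for a union bound. This general plan also underlies [10]. Here the only available randomness is that of sampling from an arbitrary distribution.

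### 3.1 Two lemmas

The first lemma combines the entropy method for random walks [8] with Mineka's extraction of a Bernoulli component [11].

**Lemma 1.** *Let $V_1,V_2,\dots$ be i.i.d. vectors with finitely many values, and let $\Sigma_h=V_1+\dots+V_h$. Suppose that $\Sigma_t$ takes at most $e^H$ values. Call $v$ regular if the laws of $\Sigma_{t-1}+v$ and $\Sigma_t$ are within total variation distance $1/4$.*

*(i) $\mathbb P(V_1\text{ is not regular})\le8H/t$.*

*(ii) Let $v_0,\dots,v_k$ be regular, and put $\xi_\nu=\sum_{j=1}^k\nu_j(v_j-v_0)$ for $\nu\in\mathbb Z^k$. If $M\ge1$ is an integer and $h\ge kMt$, then for every set $T$,*
$$\mathbb P(\Sigma_h\in T)\le(4/M)^{k/2}\sum_{|\nu|_\infty\le M}\mathbb P(\Sigma_h-\xi_\nu\in T)+ke^{-M/8}.$$

*Proof.* (i) By independence, the mutual informations satisfy $tI(V_1;\Sigma_t)\le I(V_1,\dots,V_t;\Sigma_t)\le H$. Now $I(V_1;\Sigma_t)$ is the mean, over $v$ distributed as $V_1$, of the Kullback–Leibler divergence of $\Sigma_{t-1}+v$ from $\Sigma_t$. By Pinsker's inequality this divergence exceeds $1/8$ when $v$ is not regular. Markov's inequality concludes.

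(ii) Let $p$ be the probability function of $\Sigma_{t-1}$ and let $u_j=v_j-v_0$. By regularity, $p_j=\min(p,p(\cdot+u_j))$ has mass at least $1/2$. Also $p\ge\frac12(p_j+p_j(\cdot-u_j))$. Hence $\Sigma_{t-1}$ has the law of $U+I\beta u_j$, where $I\in\{0,1\}$, $\mathbb P(I=1)\ge1/2$, and $\beta$ is a fair bit independent of $(U,I)$.

Represent in this way $kM$ disjoint blocks of summands, $M$ for each $j$, and condition on everything except the fair bits. Then $\Sigma_h=U'+\xi_B$, where $U'$ is fixed and the $B_j$ are independent $\mathrm{Bin}(M_j,1/2)$ variables with $M_j\le M$. By Hoeffding's inequality, all $M_j$ are at least $M/4$ except with probability $ke^{-M/8}$.

In that case each value of $B$ has probability at most $(4/M)^{k/2}$. So the conditional probability of $\Sigma_h\in T$ is at most
$$(4/M)^{k/2}\,\#\{B'\in\{0,\dots,M\}^k:U'+\xi_{B'}\in T\}.$$
Whatever the value of $B$, this count is at most $\sum_{|\nu|_\infty\le M}\mathbb I\{\Sigma_h-\xi_\nu\in T\}$, as one sees by taking $\nu=B-B'$. Now take expectations. ∎

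**Lemma 2.** *For every $\epsilon>0$ there are $r>0$ and sets $F_d\subset\mathbb R^d$, of cardinality bounded uniformly in $d$, such that $\mathbb P(\mathcal P_dX\in B\setminus F_d)\le\epsilon$ for every $d$ and every ball $B$ of radius $r$.*

*Proof.* Let $X'$ be an independent copy of $X$. Choose a finite set $F$ of atoms with $\mathbb P(X=X'\notin F)<\epsilon^2$. The events $\{X\notin F,\ |\mathcal P_j(X-X')|\le2/j\}$ decrease to $\{X=X'\notin F\}$, so one of them, of index $j$, has probability below $\epsilon^2$.

For $d\ge j$, take $F_d=\mathcal P_dF$ and $r\le1/j$. That event occurs whenever $\mathcal P_dX$ and $\mathcal P_dX'$ both lie in $B\setminus F_d$, which gives the bound. For each of the finitely many $d<j$, apply the same argument to $\mathcal P_dX$ and reduce $r$. ∎

### 3.2 Anti-concentration of the decision function

Fix an integer $k\ge1$ and $r,\delta>0$. For a random vector $Z$, call a set $E$ *spread* if $\mathbb P(Z\in E\setminus B)\ge\delta$ whenever $B$ is a union of at most $k$ balls of radius $r$.

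**Proposition 1.** *Fix also $A\ge1$ and $R,\gamma>0$, and put $\Lambda=l^{A+1}$ and $\eta=\Lambda^{-100}$. The following holds for $l\ge l_0(A,R,\gamma,k,r,\delta)$. For every $d\le A\log l$, every $C\in[1/(2l),l^A]$ and every law of $(Z,Y)$ with $Z\in\mathbb R^d$ and $|Z|\le R$,*
$$\mathbb P\big(\{|f|\le\eta\}\text{ is spread for some minimizer }f\text{ of }J_C\big)\le l^{-k/5}.$$

The precision $\eta$ does not depend on $k$. This is what will allow the union bound.

*Proof.* All points below lie in the ball of radius $R$, and all asymptotic notation is uniform in $d$, $C$ and the law. If only one label occurs then $|f|\ge1$, so such samples do not contribute.

**Step 1: reduction to a finite problem.** The coordinates of (2) with $|\alpha|>D$ have total squared norm at most $(2\gamma R^2)^{D+1}/(D+1)!$. Their norm is therefore at most $\eta^3/2$ for some $D$ of order $\log l/\log\log l$. The number of remaining coordinates is
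$$N=\binom{d+D}{D}\le\big(e(1+d/D)\big)^D=l^{o(1)}.$$
Keep these coordinates and round them towards zero to multiples of $\eta^3/(2N)$. This gives a map $\bar\psi$ with $\|\bar\psi\|\le1$ and $\|\bar\psi-\psi\|\le\eta^3$. Put $V(z,y)=y(\bar\psi(z),1)$ and $V_i=V(z_i,y_i)$. The sums of at most $l$ values of $V$ form a set of size at most $e^H$, with $H=O(N\log l)=l^{o(1)}$.

Let $\bar J$ be the objective with $\bar\psi$ in place of $\psi$, and write $\bar f=\langle w,\bar\psi\rangle+b$. The minimizers of both problems have $\|w\|\le\Lambda$, and $|J_C-\bar J|\le\Lambda^2\eta^3$ on that set. By (P3), their weight vectors are within $\Lambda\eta^{3/2}$ of each other. By (P2), every minimizer of $J_C$ is then uniformly within $\eta$ of the function $\bar f$ of a minimizer of $\bar J$.

Let $W$ be the set of weight vectors of minimizers of $\bar J$, over all samples of size $l$. Given a minimizer, let $u$ be the sum of the $V_i$ with $y_i\bar f(z_i)<1$. Let $\mathcal B$ be a maximal linearly independent family among the $V_i$ with $y_i\bar f(z_i)=1$. By (P1), $(2w,0)-Cu\in\operatorname{span}\mathcal B$. So $f$ minimizes $\|w\|^2-C\langle f,u\rangle$ subject to $\langle f,v\rangle=1$ for $v\in\mathcal B$. Thus $(u,\mathcal B)$ determines $w$, and $|W|\le e^{(N+2)H}$.

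Let $\mathcal W$ be the set of pairs $(w,c)\in W\times\eta\mathbb Z$ for which
$$E_{w,c}=\{z:|\langle w,\bar\psi(z)\rangle+c|\le3\eta\}$$
is spread. Then $\log|\mathcal W|\le l^{o(1)}$. Let $G_{w,c}$ be the event that $(w,b)$ minimizes $\bar J$ for some $b$ with $|b-c|\le\eta$. It suffices to prove
$$\sum_{(w,c)\in\mathcal W}\mathbb P(G_{w,c})\le l^{-k/5}. \tag{3}$$

**Step 2: at most one perturbed problem has a nearly vanishing solution.** Let $\zeta=(\zeta_j,y'_j)_{j=0}^k$ be labelled points with mutual distances at least $r$. Put $v_j=V(\zeta_j,y_j')$ and define $\xi_\nu$ as in Lemma 1. Consider the objectives
$$\bar J_\nu(f)=\bar J(f)+C\langle f,\xi_\nu\rangle,\qquad\nu\in\mathbb Z^k,\ |\nu|_\infty\le l.$$
Their optimality condition, with $a_i$ as in (P1), is
$$(2w,0)=C\Big(\sum_ia_iV_i-\xi_\nu\Big). \tag{4}$$

*Claim.* For large $l$ and any sample, there is at most one $\nu$ for which $\bar J_\nu$ has a minimizer with $\|w\|\le\Lambda$ and $\max_j|\bar f(\zeta_j)|\le4\eta$.

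Suppose that $\nu\ne\nu'$ have such minimizers $f$ and $f'$. Write $\xi_\nu-\xi_{\nu'}=\sum_{j=0}^k\theta_j(\bar\psi(\zeta_j),1)$, where the $\theta_j$ are integers of size $O(l)$ and some $\theta_{j_0}$ is nonzero. By (P3), $\|w-w'\|^2=O(\Lambda\eta)$. Comparing the offsets at $\zeta_0$, we obtain
$$\|w-w'\|+\|\bar f-\bar f'\|_\infty=O(\Lambda^{-49}).$$
Consider the signed measure
$$\sigma=\sum_i(a_i-a_i')y_i\delta_{z_i}-\sum_j\theta_j\delta_{\zeta_j},$$
whose total variation is $\|\sigma\|=O(l)$. By (4), $\int\bar\psi\,d\sigma=2(w-w')/C$. Therefore $\|\int\psi\,d\sigma\|=O(\Lambda^{-48})$.

For $p=1,2,3$, let $\rho_p$ be the density of $\mathcal N(0,2p\gamma I_d)$. In terms of the Fourier transform $\hat\sigma$, put
$$Q_p=\Big\|\int\psi^{\otimes p}d\sigma\Big\|^2=\iint e^{-p\gamma|z-z'|^2}d\sigma(z)\,d\sigma(z')=\int|\hat\sigma|^2\rho_p .$$
Since $\int\rho_p^{4/3}\rho_1^{-1/3}=\big(p^{-2/3}\sqrt{3p/(4-p)}\big)^d\le2^d\le\Lambda$, Hölder's inequality gives
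$$Q_p\le\Lambda\,\|\sigma\|^{3/2}Q_1^{1/4}=O(\Lambda^{-20}).$$

The Gram matrix of the $\psi(\zeta_j)$ is positive definite. Up to isometry, $(\zeta_j)_j$ ranges over a compact set of configurations in $\mathbb R^{k+1}$, so the inverse of this matrix is bounded. Hence there is $g=\langle w_g,\psi\rangle$ with $\|w_g\|=O(1)$, $g(\zeta_{j_0})=1$ and $g(\zeta_j)=0$ for $j\ne j_0$.

We integrate $(1-f^2)g$ against $\sigma$ in two ways, where $f=\langle w,\psi\rangle+b$. First,
$$\Big|\int\langle w,\psi\rangle^{p-1}g\,d\sigma\Big|\le\|w\|^{p-1}\|w_g\|\,Q_p^{1/2}$$
and $|b|\le\Lambda+1$. Expanding the square shows that the integral is $O(\Lambda^{-8})$.

Second, if $a_i\ne a_i'$, then $1$ lies between $y_i\bar f(z_i)$ and $y_i\bar f'(z_i)$, so $1-f(z_i)^2=O(\Lambda^{-49})$. Also $f(\zeta_{j_0})=o(1)$. So the integral equals $-\theta_{j_0}(1+o(1))+o(1)$. This is a contradiction, and the claim is proved.

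Define $G^{\zeta,\nu}_{w,c}$ like $G_{w,c}$, with $\bar J_\nu$ in place of $\bar J$. A sample and $\nu$ determine $w$. Given $w$, the condition $\zeta_0\in E_{w,c}$ leaves at most seven values of $c$. The claim therefore yields
$$\sum_{\substack{(w,c)\in\mathcal W\\ \zeta_0,\dots,\zeta_k\in E_{w,c}}}\ \sum_{|\nu|_\infty\le l}\mathbb P(G^{\zeta,\nu}_{w,c})\le7. \tag{5}$$

**Step 3: sampling imitates the perturbations.** Fix $(w,c)\in\mathcal W$ and write $E=E_{w,c}$. We use Lemma 1 for the law of $V(Z,Y)$ given $Z\in E$, with $t=\lceil l^{1/4}\rceil$ and $M=\lceil l^{1/2}\rceil$. Call $\zeta$ *admissible* for $(w,c)$ if its points lie in $E$, have mutual distances at least $r$, and give regular values $v_j$.

Condition on which training points fall in $E$ and on the observations outside $E$. Except with probability $e^{-\delta l/8}$, at least $\delta l/2\ge kMt$ points fall in $E$. Let $\Sigma$ be the sum of their vectors $V_i$, which are conditionally i.i.d.

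When $|b-c|\le\eta$ we have $|\bar f|\le4\eta<1$ on $E$, so these points have $a_i=1$. By (4), there is a set $T$, depending on the conditioning and on $(w,c)$ but not on $\nu$, such that $G_{w,c}^{\zeta,\nu}=\{\Sigma-\xi_\nu\in T\}$. For admissible $\zeta$, Lemma 1(ii) gives
$$\big(\mathbb P(G_{w,c})-(k+1)e^{-\sqrt l/8}\big)_+\le2^kl^{-k/4}\sum_{|\nu|_\infty\le l}\mathbb P(G_{w,c}^{\zeta,\nu}). \tag{6}$$

**Step 4: averaging.** Let $\zeta$ consist of $k+1$ auxiliary independent copies of $(Z,Y)$. Each $E_{w,c}$ is spread, and $8H/t\le\delta/2$ for large $l$. Drawing the points one at a time and using Lemma 1(i), we see that $\zeta$ is admissible for a given $(w,c)$ with probability at least $(\delta/2)^{k+1}$.

Sum (6) over the pairs for which $\zeta$ is admissible, apply (5), and average over $\zeta$. This gives
$$\sum_{\mathcal W}\mathbb P(G_{w,c})\le7\cdot2^k(2/\delta)^{k+1}l^{-k/4}+(k+1)|\mathcal W|e^{-\sqrt l/8},$$
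which proves (3) for large $l$. ∎

### 3.3 Proof of Theorem 2

Fix $\delta>0$. By the Vapnik–Chervonenkis inequality [4, Chapters 12 and 13], for the signs of a fixed $h$-dimensional space of functions,
$$\mathbb P\big(\sup|\hat L\phi-L\phi|>\delta\big)\le8(m+1)^he^{-m\delta^2/32}. \tag{7}$$
There are $O(\log n)$ pairs $(d,\gamma)$. Along the indices with $m>l^2$, it suffices to apply (7) conditionally on the training set, with $h=l+1$. Along the other indices, $n\le l^3$ eventually. After enlarging $A$, we may therefore suppose that $l\to\infty$, $d\le A\log l$ and $C\le l^A$.

*Small $C$.* Let $0<C<1/(2l)$, so that $\|w\|\le1/4$. If the two classes have different sizes in the training set, (P2) gives $|b|\ge3/4$ and the classifier is constant. If they have the same size, $b=0$ is optimal, and (P1) gives $w=\frac C2\sum_iy_i\psi(z_i)$. So (7) with $h=2$ covers this range, and also $C=0$.

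*The remaining $C$.* Take $k=1015\lceil A+1\rceil$, so that $l^{-k/5}\le\Lambda^{-203}$. Take $r$ and $F_d$ from Lemma 2 with $\epsilon=\delta/k$. Cover $[1/(2l),l^A]$ by a grid of mesh $\eta^2/(8l)$. For large $l$, this leaves at most $\Lambda^{202}$ triples $(d,\gamma,C)$. For each one, keep an $\eta/2$-net of the optimal offsets. We obtain $l^{O(1)}$ solutions $\tilde f$, determined by the training set.

Comparison with $f=0$ shows that the total hinge loss of a solution is at most $l$. So (P3) gives $2\|w_C-w_{C'}\|^2\le l|C-C'|$. By (P2), every solution $f$ is uniformly within $\eta$ of some $\tilde f$ with the same $(d,\gamma)$. Their signs agree outside $\{|\tilde f|\le\eta\}$.

By Proposition 1, with probability tending to one, none of these sets is spread. Each set $B_{\tilde f}=\{|\tilde f|\le\eta\}\setminus F_d$ then has probability at most $2\delta$. Let $\tilde\phi$ range over the classifiers $\operatorname{Sign}\tilde f$, relabelled on $F_d$ in all possible ways. There are $l^{O(1)}$ of them, and each SVM classifier agrees with one of them outside the corresponding $B_{\tilde f}$.

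Since $m/\log l\to\infty$, Hoeffding's inequality shows that, with probability tending to one, all $|\hat L\tilde\phi-L\tilde\phi|$ are at most $\delta$ and each $B_{\tilde f}$ contains at most $3\delta m$ validation points. Then $|\hat L\phi-L\phi|\le6\delta$ for all the classifiers considered. ∎

## 4 Logarithmically many points do not suffice

The distribution has label noise only on a sphere. Over a short range of $C$, the SVM runs through polynomially many sign patterns on this sphere, and one of them beats the Bayes classifier on the validation set. The distribution also has a small atom. We show that an SVM that classifies this atom correctly cannot overfit the sphere, so it is not selected.

### 4.1 A distribution with a prescribed path

By a dilation we may assume $\gamma_0=1$. Write $K=K_1^4$ and $x=(s,v)\in\mathbb R\times\mathbb R^3$. Let $S$ be the unit sphere of $\mathbb R^3$, identified with $\{0\}\times S$, and let $\omega$ be its uniform probability. For a signed measure $\varphi$ on $S$, put
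$$T\varphi(u)=\int e^{\langle u,u'\rangle}d\varphi(u').$$

The parameters are a small absolute constant $\epsilon\le1/3$, and numbers $\delta\in(0,1]$ and $\tau\in(0,\epsilon]$. The distribution has the following components.

| Location | Label | Mass |
|---|---|---|
| $S$, uniformly | random, $\mathbb E(Y\mid X)=\epsilon$ | $1/10$ |
| $q_+=(1/10,0)$ | $+1$ | $1/10$ |
| $q_-=(-1/10,0)$ | $-1$ | $1/10+\kappa$ |
| $p_-=(-10,0)$ | $-1$ | $1/10$ |
| $o=(10+\delta,0)$ | $-1$ | $\tau$ |
| $\{\pm s_j^\pm\}\times\frac12S$, $j\ge1$ | $\pm1$ | a measure $\mu_j^\pm$ |
| $p_+=(10,0)$ | $+1$ | the rest, at least $0.55$ |

**Proposition 2.** *Let $\varphi_1,\varphi_2,\dots$ be signed measures on $S$ of total variation at most $1$, and let $t_j=101-1/j$. One can choose $\kappa$, $s_j^\pm\in[1/5,1/2]$, $\mu_j^\pm$ and functions $f_j$ so that:*

*(i) $f_j=\epsilon t_jj^{-3}\,T\varphi_j$ on $S$;*

*(ii) $Yf_j(X)\ge1/4$ almost surely on $\{X\notin S\cup\{o\}\}$;*

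*(iii) the SVM solutions $f$ for $K$ and $C=2t_j/l$ satisfy $\sup_j\sup_f\|f-f_j\|_\infty=O_P(l^{-1/4})$.*

*Proof.* The implied constants in the construction are absolute.

**Candidate solutions.** For a finite signed measure $\sigma$, write $K\sigma=\int K(x,\cdot)\,d\sigma(x)$ and
$$G_\sigma=K\sigma+\beta_+K(p_+,\cdot)+\beta_-K(p_-,\cdot)+\beta_0 .$$
The coefficients are determined by $G_\sigma(p_\pm)=0$ and $\beta_++\beta_-=-\sigma(\mathbb R^4)$. They are linear in $\sigma$ and of size $O(\|\sigma\|)$. Solving for $\beta_0$ gives, for $u\in S$,
$$G_\sigma(u)=\int\big(K(x,u)+\chi(x)\big)d\sigma(x),\qquad\chi=\frac{1+e^{-400}-K(p_+,\cdot)-K(p_-,\cdot)}2-e^{-101}. \tag{8}$$
We have $|\chi|\le1$ everywhere and $\chi\ge0.49$ on the unit ball. Put
$$f_{t,\sigma}=\frac{K(p_+,\cdot)-K(p_-,\cdot)}{1-e^{-400}}+tG_\sigma .$$
This function equals $\pm1$ at $p_\pm$ and $tG_\sigma$ on $S$. With $\alpha_\pm=t^{-1}(1-e^{-400})^{-1}\pm\beta_\pm$, its weight vector $w$ satisfies
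$$w=t\Big(\int\psi\,d\sigma+\alpha_+\psi(p_+)-\alpha_-\psi(p_-)\Big),\qquad\sigma(\mathbb R^4)+\alpha_+-\alpha_-=0. \tag{9}$$

Take first $\sigma_0=(\delta_{q_+}-\delta_{q_-})/10$ and $t\in[100,101]$. On the unit ball, both $G_{\sigma_0}$ and $f_{t,\sigma_0}/t$ are within $e^{-70}$ of
$$K\sigma_0(s,v)=\tfrac15e^{-0.01-s^2-|v|^2}\sinh(s/5).$$
This is $0.0039\ldots$ at $q_+$. For $|v|=1/2$, it increases from $0.0059\ldots$ to $0.0120\ldots$ as $s$ goes from $1/5$ to $1/2$. By continuity, there is an absolute $\epsilon_0>0$ such that, for $\|\sigma-\sigma_0\|\le\epsilon_0$ and $t\in[100,101]$, the function $f=f_{t,\sigma}$ satisfies:

- (a) $1/200\le\alpha_\pm\le1/50$;
- (b) $1/4\le\pm f(q_\pm)<1$, $|f|<1$ on $S$, and $f(o)>0$;
- (c) $\pm f(\pm1/5,v)<1<\pm f(\pm1/2,v)$ for $|v|=1/2$;
- (d) $\pm f(\pm s,v)\ge1/4$ and $\pm G_\sigma(\pm s,v)\ge1/200$ for $|v|=1/2$ and $s\in[1/5,1/2]$.

**Choice of the distribution.** Let
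$$\sigma_\infty=\sigma_0+\tfrac\epsilon{10}\omega-\tau\delta_o-\kappa\delta_{q_-}.$$
By rotation invariance, $G_{\sigma_\infty}$ is constant on $S$. As $G_{\sigma_0}=0$ on $S$, (8) shows that this constant vanishes for some $\kappa=O(\epsilon)$.

Let $t_j'=(t_j+t_{j+1})/2$. By (c), we can choose $s_j^\pm$ so that $f_{t_j',\sigma_\infty}=\pm1$ on $\{\pm s_j^\pm\}\times\frac12S$. Let $\Delta_j^\pm$ be the positive and negative parts of
$$\Delta_j=\epsilon\big(j^{-3}\varphi_j-(j+1)^{-3}\varphi_{j+1}\big).$$
Define $\mu_j^\pm$ as the image, under $u\mapsto(\pm s_j^\pm,u/2)$, of
$$e^{(s_j^\pm)^2+5/4}\Delta_j^\pm+c_j^\pm\omega,\qquad c_j^\pm\ge0 .$$

For $u,u'\in S$ we have $K((s,u'/2),u)=e^{-s^2-5/4+\langle u,u'\rangle}$. So by (8), $G_{\mu_j^+-\mu_j^-}$ equals $T\Delta_j$ plus a constant on $S$. When $c_j^\pm=0$, this constant is $O(\epsilon j^{-3})$. It increases with $c_j^+$ and decreases with $c_j^-$, at rates at least $0.49$. We make it vanish with $c_j^\pm=O(\epsilon j^{-3})$. Then $\|\mu_j^\pm\|=O(\epsilon j^{-3})$, so $p_+$ has mass at least $0.55$ if $\epsilon$ is small.

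Now put
$$\sigma_j=\sigma_\infty+\sum_{i\ge j}(\mu_i^+-\mu_i^-),\qquad f_j=f_{t_j,\sigma_j}.$$
Statement (i) follows by telescoping, and (ii) follows from (b) and (d).

**Optimality.** On the support of $\mu_i^\pm$,
$$\pm f_{t_j,\sigma_\infty}-1=(t_j-t_i')(\pm G_{\sigma_\infty}).$$
By (d), this is negative for $i\ge j$ and positive for $i<j$, with absolute value at least $1/(800j^2)$. Since $\|\sigma_j-\sigma_\infty\|=O(\epsilon j^{-2})$, the same signs hold for $f_j$ when $\epsilon$ is small. This fixes $\epsilon$.

Together with (b), these signs show that $\sigma_j$ is the signed measure $\mathbb E[Y;\,X\in\cdot\,,\,Yf_j(X)<1]$. Let $a=\alpha_\pm/\mathbb P(X=p_\pm)$ at $p_\pm$, and $a=\mathbb I\{Yf_j(X)<1\}$ elsewhere. Then (9) reads $w_j=t_j\mathbb E[aY\psi(X)]$ and $\mathbb E[aY]=0$.

For any $f$, the variable $(1-Yf(X))_+-a(1-Yf(X))$ is nonnegative, and it vanishes for $f=f_j$. Keeping only its contribution at $p_+$ and using (a), we get
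$$\frac{\|w\|^2}{2t_j}+\mathcal R(f)-\frac{\|w_j\|^2}{2t_j}-\mathcal R(f_j)\ \ge\ \frac{\|w-w_j\|^2}{2t_j}+\frac{|f(p_+)-1|}{200}.$$
An SVM solution for $C=2t_j/l$ minimizes $\|w\|^2/(2t_j)+\hat{\mathcal R}(f)$. When both labels occur, this solution and $f_j$ have $\|w\|,|b|\le102$. By (P4), the left side is $O_P(l^{-1/2})$, uniformly in $j$. Since $f_j(p_+)=1$, (iii) follows. ∎

### 4.2 Overfitting the validation set

Divide $[-1/2,1/2]^2$ into $k^2$ equal squares. Let $\rho$ be the distance to the union of their boundaries. For a set $I$ of squares, consider the function on $[-1,1]^2$ equal to $-\min(1,k^{3/2}\rho)$ on the squares of $I$ and to $\min(1,k^{3/2}\rho)$ elsewhere. It is $k^{3/2}$-Lipschitz. By Jackson's theorem, it is uniformly within $1/2$ of a polynomial $h_{k,I}$ of degree $D=O(k^{3/2})$. We regard these functions and squares as defined on $S$ through the first two coordinates.

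By the Funk–Hecke formula [3] and Rodrigues' formula, the operator $g\mapsto T(g\omega)$ multiplies the spherical harmonics of degree $i$ by
$$\frac1{2^{i+1}i!}\int_{-1}^1e^x(1-x^2)^i\,dx\ \ge\ \frac1{(2i+1)!!}.$$
Hence $h_{k,I}=T(g\omega)$ with $\|g\|_{L^2(\omega)}\le\frac32(2D+1)!!$. This is at most $2^{k^2}$ for $k\ge k_0$.

List the pairs $(k,I)$ with $k\ge k_0$ by increasing $k$, and apply Proposition 2 to the corresponding measures $2^{-k^2}g\omega$. The index $j$ of $(k,I)$ is at most $2^{k^2+1}$. So, on $S\cap\{\rho\ge k^{-3/2}\}$,
$$|f_j|\ge\epsilon2^{-4k^2},\qquad f_j<0\text{ exactly on the squares of }I. \tag{10}$$

From now on $n$ runs along a subsequence on which $m/\log n$ is bounded. In particular $l\sim n$. Let $\phi^*$ be the Bayes classifier. It equals $+1$ on $S$ and makes no error elsewhere.

**Lemma 3.** *There is $c>0$, independent of $\delta$ and $\tau$, with the following property. If $\tau\le c$ then, with probability tending to one, there is $C\in(0,1]$ whose SVM classifiers for $K$ all satisfy $\hat L\phi\le\hat L\phi^*-c$.*

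*Proof.* Take $k=\lfloor\sqrt{(\log_2l)/20}\rfloor$, so that $m=O(k^2)$. The margin in (10) is at least $\epsilon l^{-1/5}$. By Proposition 2, with probability tending to one, the signs in (10) and in (ii) are those of the SVM solutions, simultaneously for all $I$.

The first two coordinates of $\omega$ have a density bounded above and below on $[-1/2,1/2]^2$. So each square has probability between $c_1/k^2$ and $c_2/k^2$, for absolute constants $c_1,c_2>0$. Let $I$ be the set of squares that contain exactly one validation point, this point having label $-1$. For large $n$,
$$\mathbb E|I|\ge\frac{c_1m}3\Big(1-\frac{c_2}{k^2}\Big)^{m-1}\ge4cm,$$
where $c>0$ depends only on the bound on $m/\log n$. One observation changes $|I|$ by at most $2$, so $|I|\ge3cm$ with probability tending to one.

The part of $S$ where $\rho<k^{-3/2}$ has probability $O(k^{-1/2})$, so it contains $o_P(m)$ validation points. The atom $o$ carries $\tau m+o_P(m)$ of them. Hence the classifiers associated with $(k,I)$ satisfy $\hat L\phi\le\hat L\phi^*-3c+\tau+o_P(1)$. ∎

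### 4.3 Classifiers that are correct at the atom

**Lemma 4.** *One can fix $\delta$, depending only on $\Gamma$, so that the following holds for all sufficiently small $\tau$. For each $A\ge1$, with probability tending to one, every SVM solution with $d\ge1$, $\gamma\in\Gamma$, $0<C\le n^A$ and $f(\mathcal P_do)\le0$ is positive on $\mathcal P_dS$.*

*Proof.* Dimensions $d>4$ give the same classifiers as $d=4$, so we take $d\le4$ and omit $\mathcal P_d$ from the notation. Put $t=Cl/2$, and let $h=f-1$, regarded as a function on $S$.

Define $\ell(h,1)=(-h)_+$ and $\ell(h,-1)=h$. On $S$,
$$(1-yf)_+\ge(1-y)+\ell(h,y),\qquad\mathbb E[\ell(h(X),Y)\mid X]\ge\epsilon|h(X)|.$$

Let $D=\lceil\log l\rceil$. The polynomials $g$ of degree at most $D$ on $S$ form a space of dimension $(D+1)^2$. The addition formula [3] gives $\|g\|_\infty\le(D+1)\|g\|_2$, and hence $\|g\|_2\le(D+1)\|g\|_1$, where the norms refer to $\omega$. The function $\ell$ is $1$-Lipschitz and positively homogeneous. By symmetrization and contraction, the training mean of $\ell(g(X),Y)\mathbb I_S(X)$ is within $O_P(D/\sqrt l)\|g\|_2$ of its expectation, uniformly in $g$. So, with probability tending to one, this mean is at least $\frac\epsilon{20}\|g\|_1$ for all such $g$.

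By (P1), $h$ is a constant plus a combination of Gaussians with bounded centers, and the coefficients have absolute sum at most $n^{A+1}$. By Cauchy's estimates, its Taylor polynomial of degree $D$ approximates it on $S$ to within any fixed negative power of $n$. Thus, simultaneously for all the solutions considered,
$$\frac1l\sum_{i\le l:\ x_i\in S}\ell(h(x_i),y_i)\ge\frac\epsilon{20}\|h\|_1-n^{-A-2}. \tag{11}$$
With probability tending to one, we also have at most $2\tau l$ training points at $o$ and more than $l/2$ at $p_+$.

Let $s$ be the first coordinate of $z\in\mathbb R^d$. By (2), the functions
$$g_1(z)=1+\theta_1se^{-\gamma|z|^2},\qquad g_2(z)=1+\theta_2s\,(10+\delta/2-s)e^{-\gamma|z|^2}$$
have the form $\langle w,\psi\rangle+1$. Both equal $1$ on $S$. For large $\theta_1$, $g_1$ has zero hinge loss outside $S\cup\{o\}$. For large $\theta_2$, $g_2$ has zero hinge loss outside $S$. Their weight vectors have norms at most $B_1=B_1(\Gamma)$ and $B_2=B_2(\Gamma,\delta)$, and the loss of $g_1$ at $o$ is at most $2+B_1$. Comparing $J_C(f)$ with $J_C(g_1)$ and $J_C(g_2)$, and using (11), we obtain
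$$\|w\|^2\le B_1^2+1+4t\tau(2+B_1), \tag{12}$$
$$\|w\|^2+\frac{\epsilon t}{10}\|h\|_1\le B_2^2+1. \tag{13}$$

Fix $\delta$ so that $1/(2\gamma\delta^2)\ge B_1^2+2$ for all $\gamma\in\Gamma$. More than half of the training set is at $p_+$, so the condition $\sum a_iy_i=0$ forces $f(p_+)\ge1$. If $f(o)\le0$, the Lipschitz bound on $\psi$ gives $\|w\|^2\ge1/(2\gamma\delta^2)$. Then (12) gives $1/t\le4\tau(2+B_1)$, and (13) gives
$$\|h\|_1\le40\tau(2+B_1)(B_2^2+1)/\epsilon .$$
By (13) again, the Lipschitz constant of $h$ is bounded independently of $\tau$. For small $\tau$, these two bounds imply $\|h\|_\infty<1$. So $f>0$ on $S$. ∎

### 4.4 Proofs of Theorems 3 and 1

*Proof of Theorem 3.* Fix $\delta$, and then $\tau$, so that Lemmas 3 and 4 apply. The following holds with probability tending to one along the subsequence.

The value of $C$ in Lemma 3 is searched in dimension $d_0$, and $\lambda_{d_0}/\sqrt m\to0$. Therefore $\hat L\phi_n<\hat L\phi^*$. Constant classifiers have a larger validation error than $\phi^*$, so the selected $C$ is positive. Since $\phi^*$ makes no error outside $S$, the selected function is not positive on all of $S$. By Lemma 4, it is positive at $o$. This atom has mass $\tau$ and label $-1$, so $L\phi_n\ge L^*+\tau$. ∎

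*Proof of Theorem 1.* The selected dimension satisfies $\lambda_d\le\lambda_1+\sqrt m$. By the assumption on the penalty, there is $A$ such that, for large $n$, the minimum is attained with $d\le A\log n$ and $C\le n^A$. Necessity now follows from Theorem 3.

Conversely, suppose that $m/\log n\to\infty$. We may assume that $Y$ is not constant. Let $L_d^*$ be the Bayes error of $(\mathcal P_dX,Y)$. By martingale convergence, $L_d^*\to L^*$. Given $\epsilon>0$, fix $d$ with $L_d^*\le L^*+\epsilon$, and fix $\gamma\in\Gamma$.

The minimal hinge risk in dimension $d$ is $2L_d^*$. The Gaussian kernel is universal on compact sets [14], so some $f_0=(w_0,b_0)$ has $\mathcal R(f_0)\le2L_d^*+\epsilon$. Take $C=(1+\|w_0\|^2)/(\epsilon l)$, which lies in $[0,C_d]$ for large $l$. The corresponding solution $f$ has bounded $\|w\|$ and $|b|$, and $\hat{\mathcal R}(f)\le\hat{\mathcal R}(f_0)+\epsilon$. By (P4), $\mathcal R(f)\le2L_d^*+2\epsilon+o_P(1)$.

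Zhang's inequality [16] states that $L(\operatorname{Sign}f)-L_d^*\le\mathcal R(f)-2L_d^*$. Finally, by the definition of $\phi_n$ and Theorem 2,
$$L\phi_n\le L(\operatorname{Sign}f)+\frac{\lambda_d}{\sqrt m}+o_P(1)\le L^*+3\epsilon+o_P(1).$$
Since $\epsilon$ is arbitrary and the error is bounded, $\mathbb EL\phi_n\to L^*$. ∎

## References

[1] P.L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

[2] G. Biau, F. Bunea, and M. Wegkamp. Functional classification in Hilbert spaces. *IEEE Transactions on Information Theory*, 51:2163–2172, 2005.

[3] F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

[4] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[5] J. Feng and N. Simon. An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297, 2019.

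[6] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3(1):168–195, 2012.

[7] T. Hastie, S. Rosset, R. Tibshirani, and J. Zhu. The entire regularization path for the support vector machine. *Journal of Machine Learning Research*, 5:1391–1415, 2004.

[8] V.A. Kaimanovich and A.M. Vershik. Random walks on discrete groups: boundary and entropy. *Annals of Probability*, 11:457–490, 1983.

[9] G. Lecué and C. Mitchell. Oracle inequalities for cross-validation type procedures. *Electronic Journal of Statistics*, 6:1803–1837, 2012.

[10] Y. Li and Y. Singer. The well tempered Lasso. arXiv:1806.03190, 2018.

[11] J. Mineka. A criterion for tail events for sums of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 25:163–170, 1973.

[12] A.T. Nguyen and V.A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343, 2026.

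[13] F. Rossi and N. Villa. Support vector machine for functional data classification. *Neurocomputing*, 69(7-9):730–742, 2006.

[14] I. Steinwart. On the influence of the kernel on the consistency of support vector machines. *Journal of Machine Learning Research*, 2:67–93, 2001.

[15] N. Villa and F. Rossi. Recent advances in the use of SVM for functional data classification. In *First International Workshop on Functional and Operatorial Statistics*, Toulouse, 2008.

[16] T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*, 32:56–85, 2004.
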